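# Stability and Generalization of the Whole Loss Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk measures, calibration errors and the coverage of prediction sets depend on the distribution of a model's loss, and not only on its mean. For a $\gamma$-uniformly stable algorithm trained on $n$ examples, the mean generalizes at rate $\gamma+n^{-1/2}$. For the distribution, the available bounds give only fractional powers of $\gamma$. In this paper, we determine the rate in Wasserstein distance up to a $\log\log(1/\gamma)$ factor. First, we localize a vector-valued generalization argument from stochastic compositional optimization. We then show that the training and test loss distributions are within $\mathcal O(\gamma\log(1/\gamma)+n^{-1/2})$, with no assumption on the data distribution or the model class. The rate for the mean is not attainable: some stable algorithms have distance $\Omega(\gamma\log(1/\gamma)/\log\log(1/\gamma))$. Finally, when the test loss has a bounded density, we prove a Dvoretzky–Kiefer–Wolfowitz inequality that is nearly linear in $\gamma$. It gives training-conditional coverage at rate $\widetilde{\mathcal O}(\gamma+n^{-1/2})$ for the jackknife+ and full conformal prediction.

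## 1 Introduction

*Distributional generalization* (Nakkiran and Bansal, 2020) asks that a model's outputs on training and test data be close as distributions. Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $P$, and let $\ell(S,z)\in[0,1]$ be the loss at $z$ of the model trained on $S$. The two distributions are

$$
\mu_S=\frac1n\sum_{i=1}^n\delta_{\ell(S,z_i)},\qquad \nu_S=\text{the law of }\ell(S,z)\text{ for }z\sim P,\text{ with }S\text{ fixed}. \tag{1}
$$

Several questions reduce to comparing them. Conditional value-at-risk and many other risk measures are Lipschitz in the Wasserstein distance $W_1$ (Prashanth and Bhat, 2022). So is the smooth calibration error (Kakade and Foster, 2008). The coverage of a prediction interval built from training residuals is the value of the distribution function of $\nu_S$ at a quantile of $\mu_S$.

Uniform stability (Bousquet and Elisseeff, 2002) is a standard route to dimension-independent generalization. It holds for regularized empirical risk minimization and for gradient descent on convex losses. Its effect on any one statistic is well understood: the training and test means differ by $\mathcal O(\gamma+n^{-1/2})$ (Feldman and Vondrák, 2018), and so do the means of any fixed Lipschitz function of the loss. The distance $W_1$, however, takes a supremum over all such functions after the data are seen. To our knowledge, the following question has remained open.

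> *At what rate does uniform stability make the whole loss distribution generalize? Is it the rate for the mean?*

We approach it through an idea of Yang, Wei, Yang and Ying (2023). To analyze compositional objectives, they show that a stable algorithm generalizes *in norm* for a vector-valued inner function, so that any Lipschitz outer function can be applied afterwards. We take the inner function to be a normalized smoothed histogram of the loss.

**Our Contributions.**

- We prove a localized form of the vector-valued generalization bound, for functions that are stable in a multiplicative sense (Theorem 1).
- We show that $\mathbb E\,W_1(\mu_S,\nu_S)\le18\gamma\log_2(1/\gamma)+9/\sqrt n$ for every $\gamma$-uniformly stable algorithm (Theorem 2). The best rate we can derive from earlier bounds is $\gamma^{2/3}+n^{-1/2}$.
- We answer the second half of the question negatively, with a lower bound of order $\gamma\log(1/\gamma)/\log\log(1/\gamma)$ at every sample size (Theorem 3).
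- Under a density bound, we improve the rate in Kolmogorov distance from $\sqrt\gamma$ to $\gamma$ up to logarithms, with high probability (Theorem 4).

### 1.1 Related Work

**Algorithmic Stability.** Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020) proved nearly optimal high-probability bounds for the mean loss. The second-moment identity used by Yang et al. (2023) comes from Bousquet et al. (2020) and from Lei (2023), who applied it to gradients. Nguyen-Cung and Nguyen (2026) study concentration for stable algorithms in Hilbert space. Multiplicative stability appears in private prediction (Dwork and Feldman, 2018). The Wasserstein stability of Zhu et al. (2023) is a different notion, which concerns the law of the parameters.

**Generalization of Distributions.** Kulynych et al. (2022) derived distributional generalization from differential privacy and total variation stability. These conditions generally fail for deterministic algorithms. Lee, Park and Shin (2020) and Leqi et al. (2022) treat risk measures by uniform convergence, so their bounds depend on the complexity of the model class.

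Bian and Barber (2023) showed that the jackknife+ and full conformal prediction have no training-conditional guarantee for general algorithms. Steinberger and Leeb (2023), Liang and Barber (2023) and Pournaderi and Xiang (2024) obtained training-conditional guarantees from stability, the first two under weaker notions than ours. As far as we know, none of these results gives an error near $n^{-1/2}$ when $\gamma\asymp n^{-1/2}$.

**Organization of the Paper.** Section 2 gives the definitions and the localized bound. Section 3 states the main results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem Setting

**Target of Generalization Analysis.** We allow outputs $\ell(S,z)\in[0,1]^d$, with the norm $\|\cdot\|_1$. Here $d$ counts the reported outputs and is unrelated to the number of parameters. Unless stated otherwise, $d=1$. All functions are measurable, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. We study

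$$
W_1(\mu_S,\nu_S)=\sup_{\varphi\ 1\text{-Lipschitz}}\int\varphi\,d(\mu_S-\nu_S),\qquad \Delta_S=\sup_t|\widehat F_S(t)-F_S(t)|,
$$

where $\widehat F_S$ and $F_S$ are the distribution functions of $\mu_S$ and $\nu_S$.

**Uniform and Relative Stability.** Two samples are *neighbors* if they differ in one entry.

**Definition 1 (Uniform Stability).** The map $\ell$ is $\gamma$-uniformly stable if $\|\ell(S,z)-\ell(S^*,z)\|_1\le\gamma$ for all neighbors $S,S^*$ and all $z$.

Our results also cover a randomized algorithm if this condition holds for each value of its seed.

**Definition 2 (Relative Stability).** A function $h(S,z)\ge0$ is $\theta$-relatively stable if $|h(S,z)-h(S^*,z)|\le\theta\,h(S^*,z)$ for all neighbors $S,S^*$ and all $z$.

**Theorem 1.** *Let $h$ be $\theta$-relatively stable with $\theta\le1$. Put $q(S)=\mathbb E_zh(S,z)$, and suppose that $V=\mathbb E_S\mathbb E_zh(S,z)^2$ is finite. Then*

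$$
\Big\|\frac1n\sum_{i=1}^nh(S,z_i)-q(S)\Big\|_{L^2}\le6\theta\,\|q(S)\|_{L^2}+2\sqrt{V/n}.
$$

**Remark 1.** Yang et al. (2023) write each cross term of the second moment as a product of two differences, and bound the product by a sum of squares. Here that would give $\theta\sqrt V$ in place of $\theta\|q\|_{L^2}$. We keep the product, whose factors have conditionally independent upper bounds. For a bump covering probability mass $p$, this replaces $\theta\sqrt p$ by $\theta p$, which can be summed over arbitrarily many bumps.

## 3 Stability and Generalization

We first consider arbitrary distributions, and then test losses with a bounded density. Table 1 summarizes the results.

**Table 1: Dependence on $\gamma$, with sampling terms omitted**

| Quantity | From earlier bounds | Upper bound here | Lower bound here |
|---|---|---|---|
| $W_1(\mu_S,\nu_S)$ | $\gamma^{2/3}$ | $\gamma\log(1/\gamma)$ | $\gamma\log(1/\gamma)/\log\log(1/\gamma)$ |
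| $\Delta_S$, density at most $B$ | $\widetilde{\mathcal O}(\sqrt{B\gamma})$ | $\widetilde{\mathcal O}(B\gamma)$ | $B\gamma$ |

### 3.1 General Setting

**Upper Bounds.**

**Theorem 2 (Upper Bound, Wasserstein).** *Let $\ell$ be $\gamma$-uniformly stable with $0<\gamma\le1/3$. If $d=1$, then*

$$
\|W_1(\mu_S,\nu_S)\|_{L^2}\le18\gamma\log_2\frac1\gamma+\frac9{\sqrt n}.
$$

*For fixed $d\ge2$ the bound is $\mathcal O(\gamma\log(1/\gamma)+n^{-1/d})$, with an extra factor $\log(2n)$ on the second term when $d=2$.*

The proof is in Appendix C.1.

**Remark 2.** The earlier rates in Table 1 are obtained by replacing each threshold $\mathbf 1\{\ell\le t\}$ with a ramp of width $b$. As an element of $L^2(dt)$, the ramp is $\gamma/\sqrt b$-stable. A Hilbert-valued generalization bound then gives $W_1\lesssim b+\gamma/\sqrt b+n^{-1/2}$, which optimizes to $\gamma^{2/3}+n^{-1/2}$. Similarly, the scalar high-probability bounds give $\Delta_S=\widetilde{\mathcal O}(Bb+\gamma/b+n^{-1/2})$.

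Optimally tuned regularized empirical risk minimization has $\gamma=\mathcal O(n^{-1/2})$ for convex Lipschitz losses on a bounded domain. For this algorithm, Theorem 2 improves $n^{-1/3}$ to $n^{-1/2}\log n$ in every parameter dimension.

**Remark 3.** Theorem 2 controls all $W_1$-Lipschitz functionals at once, including ones chosen after training. Conditional value-at-risk with tail mass $\alpha$ has Lipschitz constant $1/\alpha$.

The smooth calibration error of a prediction $p\in[0,1]$ for a label $y\in\{0,1\}$ is the supremum of $\mathbb E[w(p)(y-p)]$ over 1-Lipschitz $w$ with $|w|\le1$. Each integrand is 6-Lipschitz in $\ell=(p+2y)/3$. So the calibration error of a stable predictor can be estimated on its own training set at the rate of Theorem 2.

**Lower Bounds.**

**Theorem 3 (Lower Bound, Wasserstein).** *Let $T\ge1$ be an integer and let $0<\gamma\le(16T)^{-(4T+1)}$. For every $n$, there are a distribution $P$ and a deterministic, permutation-invariant, $\gamma$-uniformly stable $\ell$ with values in $[0,1]$ such that*

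$$
\mathbb E\,W_1(\mu_S,\nu_S)\ge\gamma T/24.
$$

The proof is in Appendix C.2. The largest admissible $T$ has order $\log(1/\gamma)/\log\log(1/\gamma)$. Also, the loss $\ell(S,z)=z$ with $z$ a fair bit has expected distance of order $n^{-1/2}$. Together with Theorem 2, these facts give the following answer.

**Corollary 1.** *There are universal constants $c,\gamma_0>0$ such that, for all $n$ and $0<\gamma\le\gamma_0$,*

$$
c\Big(\frac{\gamma\log(1/\gamma)}{\log\log(1/\gamma)}+\frac1{\sqrt n}\Big)\le\sup_{P,\ell}\ \mathbb E\,W_1(\mu_S,\nu_S)\le18\gamma\log_2\frac1\gamma+\frac9{\sqrt n},
$$

*where $\ell$ ranges over the $\gamma$-uniformly stable maps into $[0,1]$.*

**Remark 4.** The construction splits the losses into two clusters at distance about $\gamma K$. Training points favor one cluster by a probability of about $1/K$, which costs about $\gamma$ to transport. The split is repeated inside each cluster at $T$ separated scales. The transport costs add up. The orientations of the splits are chosen so that the effects of a single training point telescope.

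### 3.2 Bounded Density Setting

Stability alone does not control $\Delta_S$. If $P$ has no atoms, the loss $\gamma\mathbf 1\{z\notin S\}$ has $\Delta_S=1$. We therefore add an assumption.

**Assumption 1.** Almost surely, $\nu_S$ has a density bounded by $B$.

**Generalization Results.**

**Theorem 4 (Upper Bound, Kolmogorov).** *Let $\ell$ be $\gamma$-uniformly stable with $0<\gamma\le1$, and let Assumption 1 hold. For $\delta\in(0,1)$, put $L=\log(16/(\gamma\delta))$. With probability at least $1-\delta$,*

$$
\Delta_S\le400B\gamma L+6\sqrt{L/n}.
$$

The proof is in Appendix D. Increasing $\gamma$ to $1/(Bn)$ if necessary ensures that $L\le\log(16Bn/\delta)$.

**Remark 5.** The term $B\gamma$ is necessary. Let $B\ge2$ and $\gamma\le1/B$, take $P$ uniform on $[0,1/B]$, and set $\ell(S,z)=z+\gamma\mathbf 1\{z\notin S\}$. Then $\widehat F_S(1/B)-F_S(1/B)=B\gamma$.

**Coverage Results.** Let $z=(x,y)$, and let $f_S$ be a symmetric regression algorithm, with responses and predictions in $[0,1]$. Put $k=\lceil(1-\alpha)(n+1)\rceil$.

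Let $f_{-i}$ be the fit without $z_i$, and let $R_i=|y_i-f_{-i}(x_i)|$. The *jackknife+* interval (Barber et al., 2021) runs from the $k$-th largest of the numbers $f_{-i}(x)-R_i$ to the $k$-th smallest of the numbers $f_{-i}(x)+R_i$. The *full conformal* set contains $y$ if, after refitting with $(x,y)$ added, the residual of $(x,y)$ is at most the $k$-th smallest residual on $S$.

**Corollary 2.** *Suppose that adding or deleting one example changes every prediction by at most $\gamma/2$, and that $\ell(S,z)=|y-f_S(x)|$ satisfies Assumption 1. Let $C_\alpha$ be either prediction set. With probability at least $1-\delta$, for all $\alpha\in[1/(n+1),1)$,*

$$
\big|\mathbb P(y\in C_\alpha(x)\mid S)-(1-\alpha)\big|\le401B\gamma L+6\sqrt{L/n}+1/n.
$$

For fixed $B$ and $\gamma=\mathcal O(n^{-1/2})$, this matches the rate of split conformal prediction up to logarithms, without holding out data.

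## 4 Conclusion

Uniform stability makes the whole loss distribution generalize at a rate nearly linear in $\gamma$. In Wasserstein distance, the worst-case rate exceeds that of the mean by a factor between $\log(1/\gamma)/\log\log(1/\gamma)$ and $\log(1/\gamma)$.

We have not closed this $\log\log$ gap, and we do not know the optimal logarithms in Theorem 4. The lower bound uses a purpose-built algorithm, so specific methods such as gradient descent may admit a bound without the logarithm.

## A Technical Lemmas

The first lemma is a standard invariance property of Poisson processes. It underlies the cascades of Ruelle (1987) and the functional representation of Li and El Gamal (2018).

**Lemma 1.** *Let $G_1>G_2>\cdots$ be a Poisson process on $\mathbb R$ with intensity $e^{-g}dg$. Let $c_{i,r}$, for $i\le N$ and $r\ge1$, be uniform signs independent of each other and of the process. For $K>0$, put $s_r=KG_r+\sum_ic_{i,r}$, and let $r_1,r_2,r_3$ index the three largest scores in order.*

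*Then $(s_{r_1}-s_{r_2})/K$ and $(s_{r_2}-s_{r_3})/K$ are exponential with rates 1 and 2, and their joint law does not depend on $N$. The $2N$ signs $c_{i,r_1},c_{i,r_2}$ are independent of these gaps and of each other, and each has mean $\tanh(1/K)$.*

*Proof.* The pairs $(G_r,c_{\cdot,r})$ form a marked Poisson process. By the mapping theorem, the pairs $(s_r/K,c_{\cdot,r})$ form a Poisson process with intensity

$$
2^{-N}e^{-y+\sum_ic_i/K}\,dy=\big(\cosh(1/K)^Ne^{-y}dy\big)\prod_{i\le N}\frac{e^{c_i/K}}{2\cosh(1/K)}.
$$

This is a product measure. Hence the marks are i.i.d. with the stated law and are independent of the positions.

Up to a shift, the ordered positions have the law of $-\log A_1,-\log A_2,\dots$, where the $A_j$ are unit-rate Poisson arrival times. The claim about the gaps follows because $A_1/A_2$ and $(A_2/A_3)^2$ are uniform on $[0,1]$. ∎

The next proof bounds an exponential moment by counting the fixed points of a random map of the cube. We recall this device from recent work on logarithm-free stability bounds, which we believe is due to Nguyen-Cung and Nguyen. We claim only its localization to good points.

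**Lemma 2.** *Let $a:\{\pm1\}^n\to[-1,1]^n$ and $M>0$. Call $\varepsilon$ good if, for every $k\ge1$, at most $Mk$ indices $i$ satisfy $\varepsilon_ia_i(\varepsilon')<\varepsilon_ia_i(\varepsilon)$ for some $\varepsilon'$ at Hamming distance $k$ from $\varepsilon$. For uniform $\varepsilon$ and $0<L\le n/4$,*

$$
\mathbb P\Big(\varepsilon\text{ is good and }\sum_i\varepsilon_ia_i(\varepsilon)\ge2\sqrt{nL}+8eML\Big)\le2e^{-L}.
$$

*Proof.* Put $\tau=\min\{\sqrt{L/n},1/(8eM)\}\le1/2$, and let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\varepsilon$ *fixed* if $\varepsilon_i(U_i+\tau a_i(\varepsilon))>0$ for all $i$. The number $N$ of good fixed points satisfies

$$
\mathbb EN=\mathbb E_\varepsilon\Big[\mathbf 1\{\varepsilon\text{ good}\}\prod_i(1+\tau\varepsilon_ia_i(\varepsilon))\Big]. \tag{2}
$$

Condition on a given good $\varepsilon$ being fixed. The variables $\varepsilon_iU_i$ are then independent and uniform on intervals of length at least $1/2$. Let $\varepsilon'$ differ from $\varepsilon$ on a set $D$ of size $k$. For $\varepsilon'$ to be fixed, we need

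$$
-\tau\varepsilon_ia_i(\varepsilon)<\varepsilon_iU_i<-\tau\varepsilon_ia_i(\varepsilon')\qquad\text{for all }i\in D.
$$

This has conditional probability at most $(4\tau)^k$. It is impossible unless $D$ lies within the at most $Mk$ indices in the definition of goodness, which leaves at most $(eM)^k$ choices of $D$. Therefore

$$
(\mathbb EN)^2\le\mathbb EN^2\le\mathbb EN\Big(1+\sum_{k\ge1}(4e\tau M)^k\Big)\le2\,\mathbb EN,
$$

and so $\mathbb EN\le2$.

Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, the product in (2) is at least $e^L$ whenever $\sum_i\varepsilon_ia_i(\varepsilon)\ge\tau n+L/\tau$. Finally, $\tau n+L/\tau\le2\sqrt{nL}+8eML$, and Markov's inequality applies. ∎

**Lemma 3 (Daniels, 1945).** *Let $\widehat G$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. For $c\ge1$, the probability that $\widehat G(u)\le cu$ for all $u\in[0,1]$ equals $1-1/c$.*

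## B Proof for Section 2

*Proof of Theorem 1.* Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$. Write $S^i$ for $S$ with $z_i$ replaced by $z_i'$, and $S^{ij}$ when both entries $i$ and $j$ are replaced. For $i\ne j$, define

$$
\xi_i=h(S^i,z_i)-q(S^i),\qquad\xi_{ij}=h(S^{ij},z_i)-q(S^{ij}).
$$

Both variables integrate to zero over $z_i$, and $\xi_{ij}$ does not involve $z_j$. Hence $\mathbb E\xi_{ij}\xi_j=\mathbb E\xi_i\xi_{ji}=\mathbb E\xi_{ij}\xi_{ji}=0$. As in Yang et al. (2023), this gives

$$
\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\xi_{ij})(\xi_j-\xi_{ji}).
$$

Relative stability passes from $h$ to $q$ by integration, so

$$
|\xi_i-\xi_{ij}|\le\theta\big(h(S^{ij},z_i)+q(S^{ij})\big),\qquad|\xi_j-\xi_{ji}|\le\theta\big(h(S^{ij},z_j)+q(S^{ij})\big).
$$

Given $S^{ij}$, the two right-hand sides are independent, each with mean $2\theta q(S^{ij})$. Thus $\mathbb E\xi_i\xi_j\le4\theta^2\|q\|_{L^2}^2$. Also $\mathbb E\xi_i^2\le V$. The average $\bar\xi=\frac1n\sum_i\xi_i$ therefore satisfies

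$$
\|\bar\xi\|_{L^2}\le\sqrt{V/n}+2\theta\|q\|_{L^2}. \tag{3}
$$

Relative stability also gives

$$
|h(S,z_i)-q(S)-\xi_i|\le\theta\big(h(S^i,z_i)+q(S^i)\big)=\theta\xi_i+2\theta q(S^i).
$$

Averaging over $i$ and using $\theta\le1$, we obtain

$$
\Big|\frac1n\sum_ih(S,z_i)-q(S)\Big|\le2|\bar\xi|+\frac{2\theta}n\sum_iq(S^i).
$$

Take $L^2$ norms and apply (3). ∎

## C Proof for the General Setting

### C.1 Upper Bound

*Proof of Theorem 2.* Let $k_b(x)=(2b)^{-d}e^{-\|x\|_1/b}$ be the product Laplace density, and set

$$
D_b=\int_{\mathbb R^d}|(\mu_S*k_b)(t)-(\nu_S*k_b)(t)|\,dt.
$$

We bound $D_b$ and then sum over scales, as in the classical argument of Dudley (1969).

**Estimation at one scale.** Let $b\ge3\gamma$. Write $p_t=(\nu_S*k_b)(t)$ and $\widehat p_t=(\mu_S*k_b)(t)$, and define

$$
h_t(S,z)=k_b(\ell(S,z)-t)/\sqrt{p_t}.
$$

Replacing one example multiplies the numerator and $p_t$ by factors in $[e^{-\gamma/b},e^{\gamma/b}]$. So $h_t$ is $\theta$-relatively stable with $\theta=e^{3\gamma/(2b)}-1\le2\gamma/b<1$. Moreover,

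$$
\mathbb E_zh_t=\sqrt{p_t},\qquad\mathbb E_zh_t^2\le v_t:=\sup_{x\in[0,1]^d}k_b(x-t).
$$

Theorem 1 gives

$$
\big\|(\widehat p_t-p_t)/\sqrt{p_t}\big\|_{L^2}\le\frac{12\gamma}b\sqrt{\mathbb Ep_t}+2\sqrt{v_t/n}.
$$

We have $\int p_t\,dt=1$ and $\int v_t\,dt=(1+\frac1{2b})^d$. By Cauchy–Schwarz, $D_b^2\le\int(\widehat p_t-p_t)^2/p_t\,dt$. The triangle inequality in $L^2(dt)$ then yields

$$
\|D_b\|_{L^2}\le\frac{12\gamma}b+\frac2{\sqrt n}\Big(1+\frac1{2b}\Big)^{d/2}. \tag{4}
$$

**Summation over scales.** Let $\varphi$ be 1-Lipschitz on $[0,1]^d$. Subtract its value at the center, and extend it to $\mathbb R^d$ by composing with the coordinatewise projection onto the cube. The extension is 1-Lipschitz, and $|\varphi|\le d/2$.

Let $Q_b$ be the law of a vector with independent coordinates, each equal to zero with probability $1/4$ and Laplace with scale $2b$ otherwise. The identity of characteristic functions

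$$
\frac1{1+b^2\omega^2}\Big(\frac14+\frac3{4(1+4b^2\omega^2)}\Big)=\frac1{1+4b^2\omega^2}
$$

shows that $k_{2b}=k_b*Q_b$. Hence $\varphi*k_b-\varphi*k_{2b}=(\varphi-\varphi*Q_b)*k_b$. By the Lipschitz property, $\|\varphi-\varphi*Q_b\|_\infty\le3db/2$ and $\|\varphi-\varphi*k_b\|_\infty\le db$.

For bounded $u$, the symmetry of $k_b$ gives $|\int u*k_b\,d(\mu_S-\nu_S)|\le\|u\|_\infty D_b$. Telescoping over $b=2^{-j}$ and taking the supremum over $\varphi$, we get

$$
W_1(\mu_S,\nu_S)\le d\Big(2^{1-J}+\frac32\sum_{j=1}^J2^{-j}D_{2^{-j}}+\frac12D_1\Big).
$$

For $0\le J\le J_\gamma:=\lfloor\log_2(1/(3\gamma))\rfloor$, inequality (4) applies at every scale. Since $1+2^{j-1}\le2^j$ for $j\ge1$,

$$
\|W_1\|_{L^2}\le d\Big(2^{1-J}+(18J+6)\gamma+\frac{(3/2)^{d/2}+3\sum_{j=1}^J2^{j(d/2-1)}}{\sqrt n}\Big).
$$

For $d=1$, take $J=J_\gamma$. Then $2^{1-J}\le12\gamma$ and $J+1\le\log_2(1/\gamma)$, and the last numerator is less than 9. For $d\ge2$, take $J=\min\{J_\gamma,\lfloor d^{-1}\log_2n\rfloor\}$. ∎

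### C.2 Lower Bound

*Proof of Theorem 3.* Put $\lambda=16T$. For $1\le l\le T+1$, define

$$
K_l=\lambda^{4(T+1-l)},\qquad\rho_l=K_l/\lambda^2,\qquad R_l=2\lambda K_l.
$$

For $l\le T$, these satisfy

$$
R_{l+1}=2K_l/\lambda^3<\rho_l,\qquad\lambda K_l+\rho_l+R_{l+1}\le R_l,\qquad K_l/\lambda\ge4. \tag{5}
$$

**Construction.** An example is an array $z=(z[l,r])_{l\le T,\,r\ge1}$ of independent uniform signs. A *node* of level $l$ is a word of $l-1$ letters $(a,b)\in\{\pm1\}^2$. The nodes of level $T+1$ are *leaves*. Each other node $v$ has its own independent Poisson process $(G_{v,r})_{r\ge1}$ as in Lemma 1. These processes form the seed, which we fix at the end.

Given $S$, we assign to each node a cell $C_v$ of examples, a sign $\sigma_v$, a weight $\Gamma_v$ and a position $x_v$. At the root, the cell is the whole space, $\sigma=\Gamma=1$ and $x=0$. At a node $v$ of level $l\le T$, form the scores

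$$
s_{v,r}=K_lG_{v,r}+\sum_{i:\,z_i\in C_v}z_i[l,r].
$$

They tend to $-\infty$ as $r\to\infty$. Let $r_1,r_2,r_3$ index the three largest in order, with ties broken by index. Put

$$
m_v=s_{v,r_1}-s_{v,r_2},\qquad u_v=s_{v,r_2}-s_{v,r_3},\qquad\bar m_v=\min\{m_v,\lambda K_l\}.
$$

With $\chi(x)=\min\{1,\max\{0,x-1\}\}$, define the gate

$$
g_v=\min\{\chi(\lambda m_v/K_l),\ \chi(\lambda u_v/K_l),\ \chi(\lambda-m_v/K_l)\}.
$$

The child $v'=v(a,b)$ receives

$$
\begin{aligned}
C_{v'}&=\{z\in C_v:z[l,r_1]=a,\ z[l,r_2]=b\},&\sigma_{v'}&=ab\,\sigma_v,\\
x_{v'}&=x_v+\Gamma_v(\sigma_va\,\bar m_v+g_vb\,\rho_l),&\Gamma_{v'}&=g_v\Gamma_v.
\end{aligned}
$$

Let $U(S,z)$ be the position of the leaf whose cell contains $z$. By (5), $|U|\le R_1=2\lambda^{4T+1}$. Hence

$$
\ell(S,z)=\frac12+\frac\gamma{11}U(S,z)
$$

lies in $[0,1]$. It does not depend on the order of $S$.

**Estimation of the stability.** Let $S^*$ be $S$ with one example $w$ replaced by $w^*$, and fix $z$. Index the quantities along the path of $z$ by their level, and mark those for $S^*$ with a star. Thus

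$$
U(S,z)=\sum_{l=1}^T(\Gamma_l\sigma_la_l\bar m_l+\Gamma_{l+1}b_l\rho_l).
$$

Let $k$ be the first level at which the ordered pairs $(r_1,r_2)$ for $S$ and $S^*$ differ, or at which $g_k=g_k^*=0$. If there is none, set $k=T+1$ and omit the level-$k$ terms below.

At each level $l\le\min\{k,T\}$, the two paths have the same node and the same cell. So every score changes by at most 2, both gaps change by at most 4, and $|g_l-g_l^*|\le4\lambda/K_l$.

If the pairs differ at level $k$, then for each sample one of the two gaps is at most 4. By (5), both gates vanish. So in either case $\Gamma_{k+1}=\Gamma_{k+1}^*=0$ when $k\le T$. It follows that $U(S,z)-U(S^*,z)=E_1+E_2+E_3$, where

$$
\begin{aligned}
E_1&=\sum_{l<k}\Gamma_l\sigma_la_l(\bar m_l-\bar m_l^*),\qquad E_2=\Gamma_k\sigma_k(a_k\bar m_k-a_k^*\bar m_k^*),\\
E_3&=\sum_{l\le k}(\Gamma_l-\Gamma_l^*)\sigma_la_l^*\bar m_l^*+\sum_{l<k}(\Gamma_{l+1}-\Gamma_{l+1}^*)b_l\rho_l.
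\end{aligned}
$$

*The term $E_1$.* For $l<k$, at least one of the two gates is positive. So one of $m_l,m_l^*$ is less than $(\lambda-1)K_l$, and both are less than $\lambda K_l$. Therefore $\bar m_l-\bar m_l^*=e_l(w)-e_l(w^*)$, where

$$
e_l(w)=\mathbf 1\{w\in C_l\}\,(w[l,r_1]-w[l,r_2]).
$$

Suppose $k>1$, since otherwise $E_1=0$. Let $j<k$ be the last level with $w\in C_j$. For $l<j$ we have $w\in C_{l+1}$, so

$$
\sigma_la_le_l(w)=\sigma_la_l(a_l-b_l)=\sigma_l-\sigma_{l+1}.
$$

The partial sums of these terms lie in $\{0,2\}$, and $\Gamma_l$ is nonincreasing with values in $[0,1]$. By summation by parts, their $\Gamma$-weighted sum lies in $[0,2]$. Level $j$ contributes at most 2 in absolute value, and later levels contribute nothing. Thus $\sum_{l<k}\Gamma_l\sigma_la_le_l(w)\in[-2,4]$. The same holds for $w^*$, so $|E_1|\le6$.

*The term $E_2$.* If $r_1=r_1^*$ at level $k$, then $a_k=a_k^*$ and $|\bar m_k-\bar m_k^*|\le4$. Otherwise,

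$$
m_k+m_k^*\le(s_{r_1}-s_{r_1^*})+(s^*_{r_1^*}-s^*_{r_1})\le4.
$$

In both cases $|E_2|\le4$.

*The term $E_3$.* We have $\Gamma_1=\Gamma_1^*$ and, for $l<k$, $|\Gamma_{l+1}-\Gamma_{l+1}^*|\le\sum_{j\le l}4\lambda/K_j\le5\lambda/K_l$. Hence

$$
|E_3|\le\sum_{l=1}^T\frac{5\lambda}{K_l}(\lambda K_{l+1}+\rho_l)\le\frac{10T}\lambda<1.
$$

Altogether $|U(S,z)-U(S^*,z)|\le11$. So $\ell$ is $\gamma$-uniformly stable for almost every seed.

**Laws of the training and test paths.** Let $\mathcal M=(m_v,u_v)_v$ be the collection of all gaps. It determines all weights and positions.

Condition on the seeds and training signs of the levels before $l$. The nodes of level $l$ then use independent seeds and disjoint sets of training examples, so Lemma 1 applies to each of them independently. The resulting joint law of the level-$l$ gaps and training letters does not depend on the conditioning. By induction on $l$:

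- The pairs $(m_v,u_v)$ are independent across nodes, with the laws given in Lemma 1.
- The word of each training example is independent of $\mathcal M$. Its signs are independent, and those at level $l$ have mean $\beta_l=\tanh(1/K_l)$.

In contrast, the word of a fresh example is uniform, given $S$ and the seed.

The laws of the gaps give

$$
\mathbb P(g_v<1)\le\frac2\lambda+\frac4\lambda+e^{-(\lambda-2)}\le\frac7\lambda.
$$

So, for a node of level $l\le T$, the variables $\Gamma_v$ and $\bar m_v$ are independent and satisfy

$$
\mathbb E\Gamma_v\ge1-7T/\lambda\ge\tfrac12,\qquad\mathbb E\bar m_v=K_l(1-e^{-\lambda})\ge0.99K_l. \tag{6}
$$

**Estimation of the distance.** For a node $v$ of level $l$, let $I_v=[x_v-\Gamma_vR_l,\ x_v+\Gamma_vR_l]$. By (5), the intervals of its children lie inside $I_v$.

These four intervals have disjoint interiors. If $\Gamma_vg_v=0$, they are points. Otherwise $\bar m_v>K_l/\lambda\ge2\rho_l$, so their centers are at least $2\Gamma_vg_v\rho_l$ apart, while their radius is $\Gamma_vg_vR_{l+1}<\Gamma_vg_v\rho_l$.

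Let $\psi(t)=\sigma_v$, where $v$ is the deepest node with $t$ in the interior of $I_v$, and let $\psi(t)=0$ if there is no such node. Then $\varphi(x)=\int_0^x\psi$ is 1-Lipschitz and depends only on $\mathcal M$.

Fix a node $v$ of level $l\le T$. On $I_v$, the function $\psi$ equals $\sigma_v$ outside a set of length at most $8\Gamma_vR_{l+1}$. The position $x$ of any leaf descending from the child $v(a,b)$ satisfies $|x-x_v-\Gamma_v\sigma_va\bar m_v|\le\Gamma_v(\rho_l+R_{l+1})$. Consequently,

$$
|\varphi(x)-\varphi(x_v)-\Gamma_va\,\bar m_v|\le\Gamma_v(\rho_l+17R_{l+1})\le\Gamma_vK_l/64. \tag{7}
$$

With $\mathcal M$ fixed, let $H_l$ be the mean of $\varphi$ at a random leaf whose signs are independent, with mean $\beta_j$ at each level $j\le l$ and mean zero afterwards. Then $H_0$ is the test mean of $\varphi(U)$, and $H_T$ is the conditional expectation of its training mean given $\mathcal M$.

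Passing from $H_{l-1}$ to $H_l$ changes only the law of the level-$l$ letter $(a,b)$. The mean of $a$ increases by $\beta_l$, and the law of the letter changes by at most $2\beta_l$ in $\ell_1$ norm. By (7),

$$
H_l-H_{l-1}\ge\beta_l\sum_{v\text{ of level }l}\pi(v)\,\Gamma_v(\bar m_v-K_l/32),
$$

where $\pi$ is the law of the first $l-1$ letters, which does not depend on $\mathcal M$. Since $\beta_lK_l\ge0.99$, inequality (6) gives $\mathbb E[H_l-H_{l-1}]\ge0.47$. Therefore

$$
\mathbb E\,W_1(\mu_S,\nu_S)\ge\frac\gamma{11}\,\mathbb E[H_T-H_0]\ge\frac{0.47\,\gamma T}{11}>\frac{\gamma T}{24}.
$$

This expectation includes the seed. Fix a seed for which $\ell$ is stable and the expectation over $S$ is at least $\gamma T/24$. ∎

## D Proof for the Bounded Density Setting

### D.1 Generalization

*Proof of Theorem 4.* We may assume $L\le n/4$, since otherwise the bound exceeds 1. Put $M=9nB\gamma$ and $x_0=2\sqrt{nL}+8eML$. Let $S'$ be an independent copy of $S$.

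**Estimation at a fixed threshold.** Let $\mathcal E_t$ be the event that all of the following hold:

(a) $\#\{i:\ell(S,z_i)\in(t-k\gamma,t]\}\le5nBk\gamma$ for every integer $k\ge1$;

(b) $\#\{i:\ell(S,z_i')\in(t,t+k\gamma]\}\le4nBk\gamma$ for every integer $k\ge1$;

(c) $\sum_i\big(\mathbf 1\{\ell(S,z_i)\le t\}-\mathbf 1\{\ell(S,z_i')\le t\}\big)\ge x_0$.

Draw $2n$ independent examples $z_i^{\pm}$ and uniform signs $\varepsilon$, and put $S_\varepsilon=(z_i^{\varepsilon_i})_i$. Then $(S_\varepsilon,S_{-\varepsilon})$ has the law of $(S,S')$. Condition on the $2n$ examples and define

$$
a_i(\varepsilon)=\mathbf 1\{\ell(S_\varepsilon,z_i^+)\le t\}-\mathbf 1\{\ell(S_\varepsilon,z_i^-)\le t\}.
$$

The sum in (c) equals $\sum_i\varepsilon_ia_i(\varepsilon)$.

Flipping $k$ signs moves every loss by at most $k\gamma$. Thus $\varepsilon_ia_i(\varepsilon')<\varepsilon_ia_i(\varepsilon)$ is possible at Hamming distance $k$ only for the indices counted in (a) or (b). So (a) and (b) imply that $\varepsilon$ is good, and Lemma 2 gives

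$$
\mathbb P(\mathcal E_t)\le2e^{-L}. \tag{8}
$$

**Choice of the threshold.** Let $\mathcal A$ be the event that $\Delta_S$ exceeds the claimed bound and $\Delta_S=\sup_t(\widehat F_S(t)-F_S(t))$. Fix $S\in\mathcal A$ satisfying the density bound, and drop the subscript $S$.

Rounding thresholds up to multiples of $\gamma$ gives an integer $j_0$ with $(\widehat F-F)(j_0\gamma)\ge\Delta-B\gamma$. Set $G(j)=\widehat F(j\gamma)-5B\gamma j$. Let $i_0$ minimize $G$ over the integers $j\le j_0$. For $j\ge j_0$,

$$
G(j)-G(i_0)\le2\Delta-4B\gamma(j-i_0)\le2\Delta-4B\gamma(j-j_0).
$$

So the first $j_1\ge j_0$ with $G(j_1)\le G(i_0)$ satisfies $j_1-j_0\le\Delta/(2B\gamma)+1$.

Put $t=j_1\gamma$. By construction, $G(j_1)\le G(j)$ for every $j\le j_1$, which is condition (a). Also,

$$
(\widehat F-F)(t)\ge\Delta-B\gamma-B\gamma(j_1-j_0)\ge\frac\Delta2-2B\gamma\ge\frac{x_0}n+\frac1{\sqrt n}. \tag{9}
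$$

The last step uses $L\ge1$ and $72e<198$. In particular, $t\in\gamma\mathbb Z\cap[0,1)$, a set with at most $2/\gamma$ elements.

**The independent sample.** The threshold $t$ depends only on $S$. Given $S$, the variables $(F(\ell(S,z_i'))-F(t))\bmod1$ are independent and uniform, because $F$ is continuous. Lemma 3 with $c=4$ shows that (b) fails with probability at most $1/4$.

By Chebyshev's inequality, $\frac1n\sum_i\mathbf 1\{\ell(S,z_i')\le t\}\le F(t)+1/\sqrt n$ except with probability $1/4$. Together with (9), this inequality implies (c). Hence, by (8),

$$
\frac12\,\mathbb P(\mathcal A)\le\sum_{t\in\gamma\mathbb Z\cap[0,1)}\mathbb P(\mathcal E_t)\le\frac4\gamma e^{-L}=\frac\delta4.
$$

Applying the same argument to $1-\ell$ covers the case $\Delta_S=\sup_t(F_S(t)-\widehat F_S(t))$. The two cases have total probability at most $\delta$. ∎

### D.2 Coverage

*Proof of Corollary 2.* Replacing an example amounts to one deletion and one addition, so $\ell$ is $\gamma$-uniformly stable. Let $r$ be the $k$-th smallest of the residuals $\ell(S,z_i)$.

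Every prediction and residual used by either method is within $\gamma/2$ of its counterpart under $f_S$. Order statistics are 1-Lipschitz in the maximum norm. Therefore

$$
\ell(S,z)\le r-\gamma\ \Longrightarrow\ y\in C_\alpha(x)\ \Longrightarrow\ \ell(S,z)\le r+\gamma,
$$

and the conditional coverage is within $B\gamma$ of $F_S(r)$.

We have $\widehat F_S(r)\ge k/n\ge1-\alpha$ and $\widehat F_S(r^-)\le(k-1)/n\le1-\alpha+1/n$. Since $F_S$ is continuous, $|F_S(r)-(1-\alpha)|\le\Delta_S+1/n$. Theorem 4 bounds $\Delta_S$ on an event that does not depend on $\alpha$, which proves the claim. ∎
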